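\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Span}{span}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\Sg}{\mathcal{S}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{{\normalsize Numerical Analysis}\\[1ex]
A short proof of the graph criterion\\ for gradient-prolongation commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Musy, Nicolas and Perrussel proved that every nodal prolongation which preserves
constants and has prescribed supports admits a locally supported edge
prolongation commuting with the gradient, if and only if certain induced
subgraphs of the coarse graph are connected. We give a short, self-contained
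proof of their theorem. Each row of the commutativity relation is read as a
congruence between two affine combinations of coarse vertices, and each
implication then takes a few lines. No spanning tree, rank computation or
distinction of cases is needed.

\medskip
\noindent\textbf{Résumé. Une preuve courte du critère de commutativité entre
gradient et prolongement.}
Musy, Nicolas et Perrussel ont montré que tout prolongement nodal préservant les
constantes et à supports prescrits admet un prolongement d'arête local et
compatible avec le gradient, si et seulement si certains sous-graphes induits du
graphe grossier sont connexes. Nous en donnons une preuve courte, sans arbre
couvrant, sans calcul de rang et sans distinction de cas.
\end{abstract}

\section*{Version française abrégée}

Dans une méthode multiniveau algébrique pour les éléments d'arête, on cherche à
lier le prolongement nodal $\alpha$ et le prolongement d'arête $\beta$ par
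l'égalité \eqref{eq:commute}. Le théorème de \cite{MNP}, rappelé dans la
proposition~\ref{prop:main}, caractérise les graphes grossiers pour lesquels
c'est toujours possible sous les contraintes \eqref{eq:alpha} et \eqref{eq:beta}.

Notre preuve consiste, pour chaque arête fine, à identifier les deux extrémités
de toute arête du sous-graphe grossier associé. L'égalité \eqref{eq:commute}
demande alors que deux lignes de $\alpha$ deviennent égales. Si le sous-graphe
est connexe, il se réduit à un point, auquel ces deux combinaisons affines sont
égales. La réciproque s'obtient en prenant pour ces lignes des vecteurs de la
base canonique. La section~\ref{sec:construction} en déduit une formule pour
$\beta$.

\section{Introduction}

In the discretization of Maxwell's equations by lowest order edge elements, the
gradient maps the nodal space into the edge space. Multilevel solvers need this
property on their coarse levels as well. It comes for free on the nested meshes
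of Hiptmair~\cite{Hip}, and it has to be built into an algebraic method, as
Reitzinger and Schöberl did in~\cite{RS}. In such a method, two prolongation
matrices $\alpha$ and $\beta$ produce the coarse functions from the fine nodal
basis $(\phi^h_p)$ and the fine edge basis $(\lambda^h_i)$:
\begin{equation}
  \phi^H_n=\sum_{p=1}^{N^h}\alpha_{pn}\phi^h_p \quad (1\le n\le N^H),
  \qquad
  \lambda^H_e=\sum_{i=1}^{E^h}\beta_{ie}\lambda^h_i \quad (1\le e\le E^H).
\end{equation}
On the fine level $\grad\phi^h_p=\sum_i G^h_{ip}\lambda^h_i$, with $G^h$ the
edge-node incidence matrix of the mesh. Given a coarse digraph $\Sg^H$ with
incidence matrix $G^H$, the analogous identities
$\grad\phi^H_n=\sum_e G^H_{en}\lambda^H_e$ amount to
\begin{equation}\label{eq:commute}
  G^h\alpha=\beta G^H .
\end{equation}

In \cite[Proposition 2.3]{MNP}, Musy, Nicolas and Perrussel determined the
coarse graphs for which \eqref{eq:commute} has a locally supported solution
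$\beta$ whenever $\alpha$ is a partition of unity with prescribed supports. For
each row of $\beta$, they discard the trivial equations, choose a spanning tree
of a local subgraph, and use the rank of its incidence matrix to solve all the
remaining equations but one. They then verify the last equation, and treat
subgraphs without edges separately. Their converse chooses a matrix $\alpha$
according to the position of a connected component relative to two index sets.
The same local systems appear in the work of Tuminaro and
Glusa~\cite[Section 4.2]{TG}, who explain their solvability through the rank and
null space of the local incidence matrix, and illustrate the disconnected case by
an example.

This note proves the full equivalence of \cite{MNP} without solving a linear
system and without any result on incidence matrices. We compute modulo the
allowed rows of $G^H$. A connected subgraph then collapses to a point, and every
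affine combination of its vertices is that point. For the converse, we join
pairs of vertices directly, which removes the choice between cases.

We keep from \cite{MNP} the row-by-row treatment and the summation over a
connected component. The congruence is borrowed from the classical computation of
homology in degree zero \cite[Propositions 2.6 and 2.7]{Hat}, although no result
of that theory is used. Our contribution is only the shorter proof obtained by
combining these ideas.

\section{Notation and statement of the result}

The notation is that of \cite{MNP}. We write $i=\overline{pq}^h$ for a fine edge
going from the node $p$ to the node $q\ne p$. Row $i$ of $G^h$ has $-1$ in column
$p$, $+1$ in column $q$ and zeros elsewhere. Coarse edges $e=\overline{mn}^H$ and
the matrix $G^H$ follow the same convention. Paths and connectedness ignore
orientations.

The supports of the coarse nodal functions are prescribed by sets
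$L_1,\dots,L_{N^H}$ whose union is $\{1,\dots,N^h\}$. Thus
$\tL_p=\{n: p\in L_n\}$ is non-empty for every fine node $p$. We call a real
$N^h\times N^H$ matrix $\alpha$ \emph{admissible} if, for every $p$,
\begin{equation}\label{eq:alpha}
  \sum_{n}\alpha_{pn}=1
  \qquad\text{and}\qquad
  \alpha_{pn}=0 \ \text{ for } n\notin\tL_p .
\end{equation}

Let $C_n$ be the set of fine edges with at least one end in $L_n$, and put
$I_e=C_m\cap C_n$ for $e=\overline{mn}^H$. We call a real $E^h\times E^H$ matrix
$\beta$ \emph{compatible} with $\alpha$ if it satisfies \eqref{eq:commute} and
\begin{equation}\label{eq:beta}
  \beta_{ie}=0 \ \text{ for } i\notin I_e .
\end{equation}
Finally, $\Sg^{H,i}$ denotes the subgraph of $\Sg^H$ induced by the vertices $n$
such that $i\in C_n$. The next lemma, also observed in \cite{MNP}, only unfolds
these definitions.

\begin{lemma}\label{lem:def}
For $i=\overline{pq}^h$, the vertex set of $\Sg^{H,i}$ is $\tL_p\cup\tL_q$, and
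its edges are the coarse edges $e$ such that $i\in I_e$.
\end{lemma}

\begin{proof}
The condition $i\in C_n$ says that $p\in L_n$ or $q\in L_n$, that is,
$n\in\tL_p\cup\tL_q$. The condition $i\in C_m\cap C_n$ says that both $m$ and $n$
are vertices of $\Sg^{H,i}$.
\end{proof}

\begin{proposition}[Musy, Nicolas and Perrussel]\label{prop:main}
Every admissible matrix $\alpha$ has a compatible matrix $\beta$ if and only if
$\Sg^{H,i}$ is connected for every fine edge $i$.
\end{proposition}

\section{The two steps of the proof}

Let $\delta_1,\dots,\delta_{N^H}$ be the unit row vectors of $\mathbb{R}^{N^H}$,
let $\alpha_{p\bullet}$ be row $p$ of $\alpha$, and put
\[
  W_i=\Span\bigl\{\delta_n-\delta_m :\ \overline{mn}^H
  \text{ is an edge of }\Sg^{H,i}\bigr\}.
\]
By Lemma~\ref{lem:def}, these generators are exactly the rows of $G^H$ that
\eqref{eq:beta} allows row $i$ of $\beta$ to combine. For $i=\overline{pq}^h$,
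row $i$ of $G^h\alpha$ is $\alpha_{q\bullet}-\alpha_{p\bullet}$. Hence $\alpha$
has a compatible $\beta$ if and only if
\begin{equation}\label{eq:cong}
  \alpha_{p\bullet}\equiv\alpha_{q\bullet} \pmod{W_i}
  \qquad\text{for every fine edge } i=\overline{pq}^h .
\end{equation}

\medskip
\noindent\textbf{First step: connectedness is sufficient.}
Adjacent vertices $m,n$ of $\Sg^{H,i}$ satisfy $\delta_m\equiv\delta_n$ modulo
$W_i$. If $\Sg^{H,i}$ is connected, all the $\delta_n$ with $n\in\tL_p\cup\tL_q$
are therefore congruent to one of them, say $\delta_r$. By \eqref{eq:alpha},
\[
  \alpha_{p\bullet}=\sum_{n\in\tL_p}\alpha_{pn}\delta_n
  \;\equiv\;\delta_r\;\equiv\;
  \sum_{n\in\tL_q}\alpha_{qn}\delta_n=\alpha_{q\bullet},
\]
which is \eqref{eq:cong}.

\medskip
\noindent\textbf{Second step: connectedness is necessary.}
Assume \eqref{eq:cong} for every admissible $\alpha$. Let $i=\overline{pq}^h$,
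$m\in\tL_p$ and $n\in\tL_q$. Take $\alpha_{p\bullet}=\delta_m$,
$\alpha_{q\bullet}=\delta_n$ and, for each other fine node $s$,
$\alpha_{s\bullet}=\delta_k$ with any $k\in\tL_s$. This matrix is admissible, so
$\delta_n-\delta_m\in W_i$.

Let $K$ be the connected component of $m$ in $\Sg^{H,i}$. An edge of $\Sg^{H,i}$
has both ends in $K$ or neither, so the coordinates indexed by $K$ sum to zero in
every vector of $W_i$. For $\delta_n-\delta_m$, this forces $n\in K$. Thus each
vertex of $\tL_p$ is joined by a path to each vertex of $\tL_q$. As both sets are
non-empty and their union is the vertex set, $\Sg^{H,i}$ is connected. \qed

\begin{remark}
The second step uses only matrices with entries $0$ and $1$, that is, piecewise
constant prolongations of the kind used in \cite{RS}. Proposition~\ref{prop:main}
therefore remains true when $\alpha$ ranges over any class of admissible matrices
containing these, for instance the non-negative ones.
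\end{remark}

\section{Explicit construction of the coarse edge functions}
\label{sec:construction}

The proof is complete, and we only add that its first step is constructive.
Assume that all the graphs $\Sg^{H,i}$ are connected and that $\alpha$ is
admissible. For $i=\overline{pq}^h$, fix a vertex $r$ of $\Sg^{H,i}$ and, in this
subgraph, any path from $r$ to each vertex $n$. Let
$\gamma_n\in\mathbb{R}^{E^H}$ be the row vector equal to $+1$ on the edges that
this path follows forwards, to $-1$ on those it follows backwards, and to $0$
elsewhere. Set
\begin{equation}\label{eq:formula}
  \beta_{i\bullet}=\sum_{n\in\tL_p\cup\tL_q}(\alpha_{qn}-\alpha_{pn})\,\gamma_n .
\end{equation}
The paths lie in $\Sg^{H,i}$, so \eqref{eq:beta} holds. Telescoping gives
$\gamma_nG^H=\delta_n-\delta_r$, and then \eqref{eq:alpha} gives
\[
  \beta_{i\bullet}G^H=(\alpha_{q\bullet}-\delta_r)-(\alpha_{p\bullet}-\delta_r)
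  =\alpha_{q\bullet}-\alpha_{p\bullet},
\]
which is row $i$ of \eqref{eq:commute}. For example, let $\tL_p=\{1,2\}$ and
$\tL_q=\{2,3\}$, with coarse edges $e=\overline{12}^H$ and $f=\overline{23}^H$.
Taking $r=2$, we find $\beta_{ie}=\alpha_{p1}$ and $\beta_{if}=\alpha_{q3}$.

When the paths are taken in one spanning tree, \eqref{eq:formula} is the
particular solution that \cite{MNP} obtains from the linear system of that tree.
We refer to \cite[Section 4]{MNP} and \cite{TG} for the choice among compatible
matrices by energy minimization.

\end{document}
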